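# Safe Generation of Approximating Sequences for Monotone Inverse Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Let $\Omega\subset\mathbb R^P$ be closed and convex, and let $f$ be a monotone function whose values can only be measured. The inverse variational inequality asks for a point $x$ with

$$f(x)\in\Omega,\qquad G(x):=\sup_{y\in\Omega}\langle f(x)-y,x\rangle=0 .$$

Its well-posedness is defined through sequences with $f(x_n)\in\Omega$ and $G(x_n)\to0$. We show that such a sequence can be generated safely, that is, without ever measuring at a point where $f(x)\notin\Omega$. It suffices to know a strictly feasible starting point with finite gap and a concave modulus of continuity $\omega$ of $f$. With exact measurements our method gives $G(x_n)\le CR\,\omega(R/n)$, where $R$ is determined by the starting data and $C$ is an absolute constant. For large $n$ this rate is optimal, in the worst case over $f$ and the starting point, for every dimension, every modulus and every $\Omega\ne\mathbb R^P$ with interior points. The same method converges linearly if $f$ is Lipschitz and strongly monotone. For Lipschitz $f$ and sub-Gaussian measurement errors, the worst-case number of safe measurements needed for gap $\epsilon$ is of order $\epsilon^{-3}$, up to a logarithm.

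*Keywords:* Inverse variational inequality, approximating sequence, well-posedness, safe method, oracle complexity

*2020 Mathematics Subject Classification:* 49J40, 49K40, 47H05, 90C33, 90C60

## 1. Introduction and Preliminaries

We fix a closed convex set $\Omega\subset\mathbb R^P$ and a function $f:\mathbb R^P\to\mathbb R^P$. The inverse variational inequality $IVI(\Omega,f)$ consists in finding $x^*$ with

$$f(x^*)\in\Omega,\qquad\langle y-f(x^*),x^*\rangle\ge0,\quad\forall y\in\Omega .$$

When $\Omega$ is a cone, this is the nonlinear complementarity problem. In equilibrium control, $x$ is a vector of tolls or prices, $f(x)$ is the response of a system, and $\Omega$ is the set of acceptable states. There is no formula for $f$: one applies $x$ and observes the result. He, He and Liu [4] and He and Liu [5] developed methods for this black-box problem, and Smith, Alizadeh and Jalilzadeh [13] recently treated monotone problems with noisy observations. Hu and Fang [7], motivated by numerical methods, introduced well-posedness for $IVI(\Omega,f)$. They proved that, for hemicontinuous monotone $f$, existence and uniqueness of a solution force every approximating sequence to converge.

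An approximating sequence must satisfy $f(x_n)\in\Omega$ for every $n$, which projection methods do not in general ensure. The requirement matters in practice, because an evaluation with $f(x)\notin\Omega$ puts the real system into an unacceptable state. It is hard to meet, because $f^{-1}(\Omega)$ is unknown and need not be convex. The monotone function $f(x)=(x_1+\sin x_2,\,x_2)$ with $\Omega=\{y:y_1\ge0\}$ is an example. We therefore ask whether an approximating sequence can be produced by feasible experiments alone, and how many experiments this takes.

The closest earlier work concerns safe pricing, where the response comes from maximizing a strongly concave utility. Turan and Alizadeh [14] obtained a total welfare loss $O(\sqrt N)$ after $N$ safe steps for network constraints. Turan, Hutchinson and Alizadeh [15] obtained $O(\log N)$ for smooth utilities and compact convex sets, by shrinking the set and estimating the response. Safety has also been studied for smooth black-box minimization [16], for scalar monotone responses [17], and for variational inequalities with known convex constraints [1]. Continuation methods for complementarity problems [9] follow a feasible path, but do not address safe black-box evaluation. Without safety, anchored methods reduce the residual of a Lipschitz monotone problem at the rate $1/n$ [2, 18]. We know of no earlier safe method for a general monotone response.

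In this paper we answer both questions, given a strictly feasible starting point with finite gap and a modulus of continuity $\omega$. We construct a safe method with the rate $R\,\omega(R/n)$ in every dimension (Theorem 4.2). It speeds up on well-posed problems and converges linearly on Lipschitz strongly monotone ones (Theorem 4.3). For smooth strongly concave utilities, the total welfare loss is therefore bounded. We also treat noisy measurements (Theorem 4.5). Finally, we prove lower bounds that match the general rate in the worst case, up to a logarithm for Hölder moduli in the noisy case (Theorem 5.1 and Corollary 5.2). We count only evaluations of $f$, and regard projections onto known convex sets as available. Our absolute constants are large and have not been optimized.

The main tool is Theorem 3.1, which keeps the residual of a classical variational inequality close to a prescribed path at every step. Its iteration combines the averaging of past iterates of Mann [12], an anchor as in Halpern [3], and the correction of Malitsky and Tam [11]. The new points are a heavy-tailed choice of the averaging weights and the resulting estimate, which needs no Lipschitz condition and loses no logarithm. The proof sums the parallelogram law over dyadic scales, a device known from metric geometry (see e.g. [10]).

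Below, $C$ and $c$ denote positive absolute constants, $P_K$ is the projection onto a closed convex set $K$, and $N_K$ is its normal cone. We call $x$ *feasible* if $f(x)\in\Omega$, and we put

$$G(x)=\sup_{y\in\Omega}\langle f(x)-y,x\rangle,\qquad T(\epsilon)=\{x: f(x)\in\Omega,\ G(x)\le\epsilon\}.$$

The gap $G$ is nonnegative at feasible points, and $T(0)$ is the solution set.

**Definition 1.1 ([7]).** An approximating sequence is a sequence of feasible points $x_n$ with $G(x_n)\to0$. The problem is well-posed if it has exactly one solution and all approximating sequences tend to it.

The known data are $\Omega$, points $x_0,y_0\in\mathbb R^P$, numbers $\rho,R>0$, and a concave increasing bijection $\omega$ of $[0,\infty)$. Set

$$\psi(x)=\sup_{y\in\Omega}\langle y_0-y,x\rangle,\qquad X=\{x:\psi(x)\le2\rho R\}.$$

We always assume that

$$B(y_0,\rho)\subset\Omega,\qquad\psi(x_0)\le\rho R,\tag{1}$$

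where $B(y_0,\rho)$ is the closed ball. The function $\psi$ is sublinear and lower semicontinuous, and $\psi(x)\ge\rho\|x\|$. Hence $X$ is compact and convex, $0\in X$, and $\|x_0\|\le R$. Concavity gives

$$\omega(\tau t)\le\tau\omega(t)\quad(\tau\ge1),\qquad\omega^{-1}(t/2)\le\omega^{-1}(t)/2.\tag{2}$$

**Definition 1.2.** The function $f$ is admissible if $\|f(x_0)-y_0\|\le\rho/10$ and

$$\langle f(x)-f(x'),x-x'\rangle\ge0,\qquad\|f(x)-f(x')\|\le\omega(\|x-x'\|),\qquad\forall x,x'\in X.$$

If $f(x_0)\in\operatorname{int}\Omega$ and $G(x_0)<\infty$, then (1) holds with $y_0=f(x_0)$, a small enough $\rho$, and any positive $R\ge G(x_0)/\rho$. The gap is always finite when $\Omega$ is bounded. For a cone $\Omega$ it is finite on the dual cone. Every continuous monotone $f$ with $f(x_0)=y_0$ is admissible for some $\omega$.

**Definition 1.3.** A method chooses trial points $x_1,x_2,\dots$ one at a time, using the known data and the earlier outcomes. One initial trial at $x_0$ is not counted. An exact trial at $x_n$ returns $f(x_n)$. A trial with noise level $\sigma$ returns $f(x_n)+\varepsilon_n$, where

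$$\mathbb E\big[e^{\langle g,\varepsilon_n\rangle}\mid\text{past}\big]\le e^{\langle\Sigma g,g\rangle/2},\quad\forall g\in\mathbb R^P,$$

for a fixed positive semidefinite matrix $\Sigma$ with trace at most $\sigma^2$. A deterministic method with exact trials is safe if, for every admissible $f$, all its trial points are feasible.

For noisy trials we need the following standard estimate (cf. [6]).

**Lemma 1.4.** *Let $\sigma>0$, and let $S$ be the sum of the errors of $n$ trials with prescribed indices. Then $\mathbb P(\|S\|>\tau\sqrt n)\le\sqrt2\,e^{-\tau^2/(4\sigma^2)}$ for all $\tau>0$.*

**Proof.** Let $g$ be an independent standard Gaussian vector, and let $\sigma_l^2$ be the eigenvalues of $\Sigma$. Then

$$\mathbb E\,e^{\|S\|^2/(4n\sigma^2)}=\mathbb E\,e^{\langle g,S\rangle/(\sigma\sqrt{2n})}\le\mathbb E\,e^{\langle\Sigma g,g\rangle/(4\sigma^2)}=\prod_l\Big(1-\frac{\sigma_l^2}{2\sigma^2}\Big)^{-1/2}\le\sqrt2 .$$

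Now apply Markov's inequality. □

## 2. Links with an Enlarged Classical Variational Inequality

In this section we express feasibility through the residual of a classical variational inequality. An enlarged problem also appears in [7]. Ours is different and has only one extra variable. Let $f$ be admissible and define

$$K=\{(x,t)\in\mathbb R^P\times\mathbb R:\ \psi(x)\le\rho t,\ t\le2R\},\qquad F(x,t)=(f(x)-y_0,\ \rho).$$

The set $K$ is closed and convex. Its points satisfy $x\in X$ and $\|x\|\le t\le2R$, so $\operatorname{diam}K\le5R$. On $K$, the function $F$ is monotone and has modulus $\omega$.

Put $e=(0,1)$ and $\rho_i=2^{-i}\rho$. For $i\ge1$, let $V_i$ be the set of vectors within distance $\frac27\rho_i$ of the segment $[\rho_ie,\,2\rho_ie]$. Set

$$U_i=\{u\in K:\ (F(u)+N_K(u))\cap V_i\ne\emptyset\},$$

$$\Lambda=1+\rho^{-1}\sup\{\|f(x)-y_0\|:\ x\in X,\ f(x)\in\Omega\}<\infty .$$

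**Lemma 2.1.** *If $u=(x,t)\in U_i$, then $x\in T(6R\rho_i)$. If moreover $i\ge2$ and $\tilde u=(\tilde x,\tilde t)\in U_i$, then $\|u-\tilde u\|\le3\Lambda\|x-\tilde x\|$.*

**Proof.** There is $v=(v',v'')$ with $\|v'\|\le\frac27\rho_i\le\frac17\rho$ and $\frac57\rho_i\le v''\le\frac{16}7\rho_i$ such that

$$\langle F(u)-v,\ \hat u-u\rangle\ge0,\quad\forall\hat u\in K.\tag{3}$$

Taking $\hat u=0$, we get

$$G(x)=\langle f(x)-y_0,x\rangle+\psi(x)\le\langle F(u),u\rangle\le\langle v,u\rangle\le2R(\|v'\|+v'')\le6R\rho_i .$$

Suppose that $f(x)\notin\Omega$. Separation gives $x'\ne0$ with $\langle f(x)-y_0,x'\rangle+\psi(x')<0$. Since $0<\psi(x')<\infty$, we can scale $x'$ so that $\psi(x')=\rho R$. Then $\|x'\|\le R$ and

$$\langle f(x)-y_0,x'\rangle+\rho R<0.\tag{4}$$

If $t<2R$, then $u+\tau(x',R)\in K$ for small $\tau>0$. By (3), the left side of (4) is at least $R(v''-\|v'\|)\ge0$, a contradiction. If $t=2R$, we use $\hat u=(x_0+x',2R)\in K$ in (3). By monotonicity,

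$$\begin{aligned}\langle f(x)-y_0,x'\rangle&\ge\langle f(x)-y_0,x-x_0\rangle-4R\|v'\|\\&\ge\langle f(x_0)-y_0,x-x_0\rangle-\tfrac47\rho R\ \ge\ -\big(\tfrac3{10}+\tfrac47\big)\rho R .\end{aligned}$$

This also contradicts (4). Thus $x$ is feasible.

For the last assertion we may suppose that $t\ge\tilde t$. Since $i\geq2$, we have $v''\le\frac47\rho$, and (3) with $\hat u=\tilde u$ yields

$$\tfrac37\rho\,(t-\tilde t)\le\langle f(x)-y_0-v',\tilde x-x\rangle\le\Lambda\rho\|x-\tilde x\|.$$

The assertion follows because $1+\frac{49}9\Lambda^2\le9\Lambda^2$. □

## 3. Steering of Residuals

By Lemma 2.1, it is enough to lead a residual $v\in F(u)+N_K(u)$ through the sets $V_1,V_2,\dots$ without ever leaving them. In this section we show that a residual can be led along any slowly moving path.

Here $K$ is any nonempty closed convex set in a Euclidean space. The function $F$ is monotone on $K$ and satisfies, for two given numbers $s,\eta>0$,

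$$\|F(u)-F(u')\|\le\eta\quad\text{whenever }u,u'\in K,\ \|u-u'\|\le s.\tag{5}$$

Choose $D\ge s$, and let $M$ be the least power of $2$ with $M^{3/2}\ge2D/s$. Put

$$r=\frac s2,\qquad a=10^{-4}r,\qquad h=\frac a\eta,\qquad\lambda=M^{-3/2},\qquad\pi_j=\frac35\Big(\frac25\Big)^j\quad(j\ge0).$$

Then

$$\lambda D\le r,\qquad\frac1\lambda\le\frac{6D}s,\qquad\sum_j\pi_j=1,\qquad\sum_j2^j\pi_j=3.\tag{6}$$

We start from $z_0=u_0\in K$ and $\nu_0\in N_K(u_0)$. The measured value of $F$ at $u_k$ is written $F_k=F(u_k)+\xi_k$. Let $w_0=F_0+\nu_0$, and let targets $w_1,\dots,w_H$ be given. All sequences are extended to negative indices by their values at $0$. For $k=1,\dots,H$, define

$$\begin{aligned}\bar z_k&=\sum_{j\ge0}\pi_jz_{k-2^j},& q_k&=\frac{\bar z_k+\lambda u_0-h(F_{k-1}-w_k)}{1+\lambda},\\ u_k&=P_K(q_k),&\nu_k&=\frac{1+\lambda}h(q_k-u_k),\\ z_k&=u_k-\frac h{1+\lambda}(F_k-F_{k-1}).\end{aligned}\tag{7}$$

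Only finitely many terms $z_{k-2^j}$ differ from $u_0$. The point $u_k$ is computed before $F$ is measured there, and $\nu_k\in N_K(u_k)$. Relations (7) also hold for $k\le0$, with $q_k=u_0+h\nu_0/(1+\lambda)$. We write $v_k=F(u_k)+\nu_k$ for the true residual.

**Theorem 3.1.** *Let $F$ be monotone on $K$ and satisfy (5). Suppose that, for all $k\le H$, we have $\|w_k-w_{k-1}\|\le\lambda\eta$ and*

$$\|\xi_k+\xi_{k-1}+\dots+\xi_{k-m+1}\|\le\eta\sqrt m,\qquad m=1,2,4,\dots,M.\tag{8}$$

*Then $\|u_k-u_{k-1}\|\le s$ for all $k\le H$. Moreover,*

$$\|v_k-w_k\|\le5\cdot10^4\,\eta\quad\text{for all }k\le H\text{ with }\|u_k-u_0\|\le D .$$

**Proof.** Eliminating $q_k$ from (7), we obtain

$$z_k-\bar z_k+\lambda(z_k-u_0)+h(v_k+\xi_k-w_k)=0,\quad\forall k\le H.\tag{9}$$

We shall prove by induction that

$$\|u_k-u_{k-1}\|\le s,\qquad\|z_k-z_{k-1}\|\le r.\tag{10}$$

This is clear for $k\le0$. Let $1\le n\le H$, and assume (10) for all $k<n$.

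*Step 1: a rough bound.* By (5) and (8), we have $\|F_k-F_{k-1}\|\le3\eta$ for $k<n$. Since $P_K$ is nonexpansive,

$$\|u_n-u_{n-1}\|\le\|q_n-q_{n-1}\|\le r+3a+\lambda a\le r+4a\le s .$$

Hence $\|F_n-F_{n-1}\|\le3\eta$ as well. As $r+10a\le2r$, it follows from (6) and (7) that

$$\|z_k-u_k\|\le3a,\qquad\|z_k-z_{k-1}\|\le2r,\qquad\|z_k-\bar z_k\|\le6r,\qquad\forall k\le n.\tag{11}$$

It remains to improve $2r$ to $r$ for $k=n$. In Steps 2 and 3, all indices $k$ are at most $n$.

*Step 2: an energy inequality at each scale.* Fix $m=2^j\le M$. For any sequence $(\alpha_k)$ write $\Delta\alpha_k=\alpha_k-\alpha_{k-m}$. Put $d_k=\Delta z_k$ and

$$E_m(k)=\sum_{l\ge0}\pi_l\sum_{i=0}^{2^l-1}\|d_{k-i}\|^2 .$$

By (11), $\|d_k\|\le2mr$ and $\|d_k-d_{k-1}\|\le4r$. Apply $\Delta$ to (9) and take the inner product with $2d_k$. The identity $2\langle d-d',d\rangle=\|d\|^2-\|d'\|^2+\|d-d'\|^2$ gives

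$$\begin{aligned}&E_m(k)-E_m(k-1)+\sum_l\pi_l\|d_k-d_{k-2^l}\|^2+2\lambda\|d_k\|^2\\&\qquad=-2h\langle\Delta v_k,d_k\rangle+2h\langle\Delta w_k,d_k\rangle-2h\langle\Delta\xi_k,d_k\rangle .\end{aligned}\tag{12}$$

We treat the three terms on the right in turn. Since $\lambda m\le1$, relations (9) and (11) imply

$$h\|\Delta v_k\|\le12r+2\lambda mr+2a+\lambda ma\le15r .$$

Monotonicity of $F+N_K$ gives $\langle\Delta v_k,\Delta u_k\rangle\ge0$, and $\|d_k-\Delta u_k\|\le6a$ by (11). So the first term is at most $180ar$.

The second term is at most $4ar\lambda m^2\le4ar\sqrt m$, because $\lambda m^{3/2}\le1$.

For the third, let $\zeta_k=\xi_k+\dots+\xi_{k-m+1}$, so that $\Delta\xi_k=\zeta_k-\zeta_{k-1}$. Then

$$-2h\langle\Delta\xi_k,d_k\rangle=-2h\langle\zeta_k,d_k\rangle+2h\langle\zeta_{k-1},d_{k-1}\rangle+2h\langle\zeta_{k-1},d_k-d_{k-1}\rangle ,$$

and the last summand is at most $8ar\sqrt m$ by (8).

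Set $\theta=200ar=r^2/50$ and $\tilde E_m(k)=E_m(k)+2h\langle\zeta_k,d_k\rangle$. Keeping only the term $l=j$ of the sum in (12), we arrive at

$$\tilde E_m(k)-\tilde E_m(k-1)+\pi_j\|d_k-d_{k-m}\|^2+2\lambda\|d_k\|^2\le\theta\sqrt m .\tag{13}$$

In addition,

$$|\tilde E_m(k)-E_m(k)|\le4ar\,m^{3/2}=\theta m^{3/2}/50.\tag{14}$$

*Step 3: comparison of consecutive scales.* Let $S_m=\max_{k\le n}E_m(k)$, and let $k^*$ maximize $\tilde E_m$ over $k\le n$. Both maxima exist, because the energies vanish for $k\le0$. Put

$$Q=\sum_{l\ge0}\pi_l\sum_{i=0}^{2^l-1}\|d_{k^*-i}-d_{k^*-i-m}\|^2 .$$

Sum (13) over $k^*-2^l<k\le k^*$ and drop the nonnegative difference $\tilde E_m(k^*)-\tilde E_m(k^*-2^l)$. Then multiply by $\pi_l$ and sum over $l$. By (6),

$$\pi_jQ+2\lambda E_m(k^*)\le3\theta\sqrt m .\tag{15}$$

Inequality (13) also gives $\tilde E_m(k^*-m)\ge\tilde E_m(k^*)-\theta m^{3/2}$. Together with (14), this yields

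$$E_m(k^*)\ge S_m-\tfrac1{25}\theta m^{3/2},\qquad E_m(k^*-m)\ge S_m-\tfrac{26}{25}\theta m^{3/2}.\tag{16}$$

Suppose that $m<M$. Since $z_k-z_{k-2m}=d_k+d_{k-m}$, the parallelogram law, (15) and (16) show that

$$\begin{aligned}S_{2m}\ge E_{2m}(k^*)&=2E_m(k^*)+2E_m(k^*-m)-Q\\&\ge4S_m-3\theta m^{3/2}-5\theta\sqrt m\,(5/2)^j .\end{aligned}$$

We have $m\le(5/2)^j$ and $(5/2)\,2^{-3/2}<9/10$. Dividing by $4m^2$, we get

$$\frac{S_m}{m^2}\le\frac{S_{2m}}{(2m)^2}+2\theta\Big(\frac9{10}\Big)^j.\tag{17}$$

For $m=M$, inequalities (15) and (16) give

$$S_M\le\frac{3\theta\sqrt M}{2\lambda}+\frac{\theta M^{3/2}}{25}\le2\theta M^2 .$$

Adding the inequalities (17) over all scales $m<M$, we conclude that

$$\|z_n-z_{n-1}\|^2\le E_1(n)\le S_1\le2\theta+20\theta<r^2 .$$

This completes the induction.

Finally, let $\|u_k-u_0\|\le D$. By (6) and (9)–(11),

$$h\|v_k-w_k\|\le3r+\lambda(D+3a)+a\le5r ,$$

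and $5r/h=5\cdot10^4\eta$. □

The weights must have a finite mean delay, as in (6), and yet decay slowly enough for the losses in (17) to be summable. The ratio $2/5$ meets both requirements.

## 4. Construction of Approximating Sequences

In this section we apply Theorem 3.1 to the pair $K,F$ of Section 2. A trial at $u=(x,t)$ means a trial at $x$.

If $\omega(R)\le\rho/2$, then $\|f(0)-y_0\|\le\rho$ for every admissible $f$, so $0$ is a solution. In this case our methods always try $0$, and the theorems below are trivial. We therefore suppose that $\omega(R)>\rho/2$. Put

$$\eta_i=10^{-6}\rho_i,\qquad s_i=\omega^{-1}(\eta_i).$$

Then $s_i\le R$, and $s_{i+1}\le s_i/2$ by (2).

Call a pair $u_0\in K$, $\nu_0\in N_K(u_0)$ an *$i$-start* if

$$\|F(u_0)+\nu_0-2\rho_ie\|\le\rho_i/5 .$$

By Definition 1.2, the pair $u_0=(x_0,R)$, $\nu_0=0$ is a $1$-start. An *$i$-run of radius $D\ge s_i$* is the iteration (7) with

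$$s=s_i,\qquad\eta=\eta_i,\qquad H=\lceil2\cdot10^6/\lambda\rceil,\qquad w_k=w_0+\frac kH(\rho_ie-w_0).$$

By (6),

$$M\le H\le2\cdot10^7D/s_i.\tag{18}$$

**Lemma 4.1.** *Let $f$ be admissible, and consider an $i$-run of radius $D$ from an $i$-start for which (8) holds. If $0\le k\le H$ and $\|u_k-u_0\|\le D$, then $u_k\in U_i$. If $\|u_H-u_0\|\le D$, then $(u_H,\nu_H)$ is an $(i+1)$-start.*

**Proof.** We have $\|w_0-2\rho_ie\|\le\rho_i/5+\eta_i$. Hence $\|w_0-\rho_ie\|\le2\rho_i$ and $\|w_k-w_{k-1}\|\le\lambda\eta_i$. For the indices in question, Theorem 3.1 gives $\|v_k-w_k\|\le\rho_i/20$. The distance from $v_k$ to $[\rho_ie,2\rho_ie]$ is then at most $\rho_i/5+\eta_i+\rho_i/20\le\frac27\rho_i$. This proves the first assertion. The second follows from $w_H=2\rho_{i+1}e$ and $\rho_i/20\le\rho_{i+1}/5$. □

The method for exact trials works in stages $i=1,2,\dots$, beginning with the above $1$-start.

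**Stage $i$.** From the current $i$-start, attempt $i$-runs of radii $D=s_i,2s_i,4s_i,\dots$. Abandon a run as soon as it computes a point with $\|u_k-u_0\|>D$, before making the trial there. When a run is completed, pass its last pair $(u_H,\nu_H)$ to stage $i+1$.

**Theorem 4.2.** *Assume (1). The above method with exact trials is safe, and for every admissible $f$ its trial points satisfy*

$$f(x_n)\in\Omega,\qquad G(x_n)\le CR\,\omega(R/n),\qquad\forall n\ge1 .$$

*In particular, $\{x_n\}$ is an approximating sequence. The problem $IVI(\Omega,f)$ has a solution, and the distance from $x_n$ to the solution set tends to $0$.*

**Proof.** Condition (8) holds because $\xi_k=0$. A run of radius $D\ge5R$ is never abandoned, so every stage ends. By Lemma 4.1 and induction, the starting point and all trial points of stage $i$ belong to $U_i$. By Lemma 2.1, they are feasible and have gap at most $6R\rho_i$.

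Suppose that a run is abandoned at step $k$. Then $u_0,u_{k-1}\in U_i$. Theorem 3.1, applied to the run as if it were continued, gives $\|u_k-u_{k-1}\|\le s_i$. Hence $D<\operatorname{diam}U_i+s_i$. The last radius used in stage $i$ is therefore at most $2(\operatorname{diam}U_i+s_i)$. By (18), the number $n_i$ of trials in this stage satisfies

$$n_i\le10^8\Big(1+\frac{\operatorname{diam}U_i}{s_i}\Big).\tag{19}$$

If the $n$-th trial belongs to stage $i$, then $n\le n_1+\dots+n_i$. Since $s_i\le2^{l-i}s_l$ for $l\le i$, we get

$$ns_i\le\gamma_i:=10^8\sum_{l=1}^i2^{l-i}(s_l+\operatorname{diam}U_l)\le12\cdot10^8R .$$

Consequently,

$$G(x_n)\le6R\rho_i=6\cdot10^6R\,\omega(s_i)\le6\cdot10^6R\,\omega(\gamma_i/n).\tag{20}$$

The rate now follows from (2). The points $x_n$ lie in the compact set $X$, on which $f$ is continuous. Hence they have cluster points, and each cluster point is a solution. □

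Estimate (19) links the cost of a stage to the diameters of the sets $T(\epsilon)$, which were used in [7] to characterize well-posedness. The method exploits this link without being told anything more about $f$.

**Theorem 4.3.** *Assume (1), let $f$ be admissible, and let $\{x_n\}$ be the sequence of Theorem 4.2.*

*(a) If $IVI(\Omega,f)$ is well-posed, then $x_n$ converges to its solution, and $G(x_n)\le CR\,\omega(\tau_n/n)$ for some sequence $\tau_n\to0$.*

*(b) Let $\omega(t)=Lt$ and $0<\mu\le L$. Suppose that $\langle f(x)-f(\tilde x),x-\tilde x\rangle\ge\mu\|x-\tilde x\|^2$ for all feasible $x,\tilde x\in X$. Then, for $0<\epsilon\le\rho R$, we have $G(x_n)\le\epsilon$ whenever*

$$n\ge C\Big(\frac{LR}\rho+\Lambda^2\,\frac L\mu\,\log\frac{2\rho R}\epsilon\Big).$$

**Proof.** (a) Convergence follows from Definition 1.1. So does the relation $\operatorname{diam}T(\epsilon)\to0$ as $\epsilon\to0$ (cf. [7, Theorem 2.1]). For $i\ge2$, Lemma 2.1 gives $\operatorname{diam}U_i\le3\Lambda\operatorname{diam}T(6R\rho_i)$, which tends to $0$. Hence $\gamma_i\to0$, and (20) applies.

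(b) Let $i\ge2$ and $u,\tilde u\in U_i$, with corresponding residuals $v,\tilde v\in V_i$. Since $\operatorname{diam}V_i\le2\rho_i$, Lemma 2.1 gives

$$\frac\mu{9\Lambda^2}\|u-\tilde u\|^2\le\mu\|x-\tilde x\|^2\le\langle v-\tilde v,u-\tilde u\rangle\le2\rho_i\|u-\tilde u\| .$$

Thus $\operatorname{diam}U_i\le18\Lambda^2\rho_i/\mu$. As $s_i=10^{-6}\rho_i/L$, estimate (19) yields $n_i\le C\Lambda^2L/\mu$ for $i\ge2$, and $n_1\le CLR/\rho$. All trials of the stages $i\ge\log_2(6\rho R/\epsilon)$ have gap at most $\epsilon$. □

The next example applies these results to safe pricing.

**Example 4.4.** Let $W$ be a proper, upper semicontinuous, $\kappa$-strongly concave utility. The demand at the price $-x$ is

$$f(x)=\operatorname{argmax}_y\{W(y)+\langle x,y\rangle\}.$$

It is monotone and $\kappa^{-1}$-Lipschitz, and its definition gives $\sup_\Omega W-W(f(x))\le G(x)$. Assume (1) with $y_0=f(x_0)$. By Theorem 4.2, the demand never leaves $\Omega$, and the total welfare loss in $N$ steps is at most $CR^2\kappa^{-1}(1+\log N)$. No smoothness or separability of $W$ is needed.

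Suppose in addition that $W$ has an $\ell$-Lipschitz gradient on a neighbourhood of $\Omega$. Then $x=-\nabla W(f(x))$ at feasible points, so Theorem 4.3(b) applies with $\mu=\kappa/\ell^2$. The losses decrease geometrically, and their sum is bounded independently of $N$.

We now turn to noisy trials.

**Theorem 4.5.** *Assume (1), and let $\sigma>0$ and $0<p\le1/4$ be given. There is a method for trials with noise level $\sigma$ such that, for every admissible $f$, the following holds with probability at least $1-p$. All trial points are feasible, and for every $0<\epsilon\le\rho R$ we have $G(x_n)\le\epsilon$ whenever*

$$n\ge CA\Big(1+\frac{\sigma^2R^2}{\epsilon^2}\log\frac Ap\Big),\qquad A=\frac R{\omega^{-1}(c\,\epsilon/R)} .$$

**Proof.** Stage $i$ now consists of a single $i$-run of radius $5R$, started from the last pair of the preceding stage. Let $M_i,H_i$ be its parameters, and put

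$$\beta_i=\Big\lceil\frac{16\sigma^2}{\eta_i^2}\log\frac{2^{i+1}H_i^2}p\Big\rceil .$$

We form $F_0$ from the mean of $M_i\beta_i$ new trials at $u_0$. For $k\ge1$, we form $F_k$ from the mean of $\beta_i$ trials at $u_k$. This schedule is deterministic. Consider the inequalities

$$\|\xi_0\|\le\frac{\eta_i}{2\sqrt{M_i}},\qquad\|\xi_{k+1}+\dots+\xi_{k+m}\|\le\frac{\eta_i\sqrt m}2\quad(0\le k<k+m\le H_i).$$

They imply (8), as one sees by splitting a sum into its terms with positive and with nonpositive indices. There are at most $H_i^2$ of them. By Lemma 1.4 with $\tau=\eta_i\sqrt{\beta_i}/2$, each fails with probability at most $2^{-i}p/H_i^2$. So, with probability at least $1-p$, condition (8) holds in every stage. On this event, Lemmas 4.1 and 2.1 show that all trial points of stage $i$ lie in $T(6R\rho_i)$.

Let $I$ be the least index with $6R\rho_I\le\epsilon$. Then $\eta_I\ge c\,\epsilon/R$ with $c=10^{-6}/12$. The numbers $A_i=R/s_i$ satisfy $A_1\ge1$, $A_{i+1}\ge2A_i$ and $A_I\le A$. By (18), $M_i\le H_i\le10^8A_i$. Hence, for $i\le I$, we have $2^{i-1}\le A$ and

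$$\beta_i\le C\Big(1+\frac{\sigma^2R^2}{\epsilon^2}\log\frac Ap\Big).$$

Stage $i$ uses $(M_i+H_i)\beta_i$ trials, and $\sum_{i\le I}A_i\le2A$. The stated bound follows. □

## 5. Lower Bounds

In this section we show that the rates of Theorems 4.2 and 4.5 are sharp in the worst case. Assume (1) and $x_0\ne0$, and put

$$R_0=\|x_0\|,\qquad\bar e=x_0/R_0,\qquad b=\max\{t:\ y_0-t\bar e\in\Omega\}.$$

Then $\rho\le b\le\psi(x_0)/R_0<\infty$. The proof below uses a change of measure familiar from bandit problems (see e.g. [8]).

**Theorem 5.1.** *Suppose that $\omega(R_0)\ge4b$, $0<\epsilon\le bR_0/16$, $0<p\le1/4$ and $\sigma\ge0$. Let the errors be $\sigma g_n\bar e$, with independent standard Gaussian numbers $g_n$. Consider a possibly randomized method such that, for every admissible $f$, with probability at least $1-p$, the first $N$ trial points are feasible and one of them has gap at most $\epsilon$. Then*

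$$N\ge\frac{R_0}{16\,\omega^{-1}(16\epsilon/R_0)}\,\max\Big\{1,\ \frac{\sigma^2R_0^2}{64\,\epsilon^2}\log\frac1p\Big\}.$$

**Proof.** Put $\delta=4\epsilon/R_0\le b/4$ and $s=\omega^{-1}(4\delta)$. Since $\omega(R_0/4)\ge b$, we have $s\le R_0/4$. Thus $J=\lfloor R_0/(4s)\rfloor$ is at least $R_0/(8s)$. For $0\le i\le J$, let $t_i=R_0/4+is\le R_0/2$. With $\chi(t)=\min\{1,\max\{0,t\}\}$, define

$$\varphi_0(t)=\delta+(b-\delta)\,\chi\Big(\frac{2t}{R_0}-1\Big),\qquad\varphi_i(t)=\varphi_0(t)-2\delta\,\chi\Big(\frac{t_i-t}s\Big)\quad(1\le i\le J),$$

$$f_i(x)=y_0+\big(\varphi_i(\langle x,\bar e\rangle)-b\big)\bar e\qquad(0\le i\le J).$$

Each $\varphi_i$ is nondecreasing, so $f_i$ is monotone. Also $f_i(x_0)=y_0$. On an interval of length $\ell$, the increase of $\varphi_i$ is at most

$$\tfrac12\omega(R_0/2)\min\{1,2\ell/R_0\}+\tfrac12\omega(s)\min\{1,\ell/s\}\le\omega(\ell).$$

Here we used $\omega(R_0/2)\ge2b$ and the concavity of $\omega$. Thus every $f_i$ is admissible. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation when $f=f_i$.

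Fix $1\le i\le J$. Let $\mathcal A_i$ be the event that $\langle x_n,\bar e\rangle\le t_{i-1}$ for some $n\le N$. For $f=f_0$, testing the gap with $y=y_0-b\bar e$ gives $G(x)\ge t\varphi_0(t)>\epsilon$ whenever $t=\langle x,\bar e\rangle>t_0$. For $f=f_i$, every point with $t\le t_{i-1}$ is infeasible, because $\varphi_i(t)=-\delta$. Hence

$$\mathbb P_0(\mathcal A_i)\ge1-p,\qquad\mathbb P_i(\mathcal A_i)\le p.\tag{21}$$

Let $N_i$ count the indices $n\le N$ with $t_{i-1}<\langle x_n,\bar e\rangle<t_i$. Record the trial points and outcomes of the first $N$ trials, but stop as soon as a point with $\langle x_n,\bar e\rangle\le t_{i-1}$ is chosen, before its outcome is seen. This record determines $\mathcal A_i$. Among the points whose outcomes are recorded, $f_0$ and $f_i$ differ only at those counted by $N_i$, and there by at most $2\delta$.

Use the same random choices and errors for $f_0$ and $f_i$. The two records agree whenever $N_i=0$ for $f_0$. By (21),

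$$\mathbb E_0N_i\ge\mathbb P_0(N_i\ge1)\ge1-2p\ge\tfrac12 .$$

If $\sigma>0$, the chain rule bounds the relative entropy of the record under $\mathbb P_0$ with respect to $\mathbb P_i$ by $2\delta^2\sigma^{-2}\,\mathbb E_0N_i$. The data processing inequality and (21) then give

$$\frac{2\delta^2}{\sigma^2}\,\mathbb E_0N_i\ge(1-2p)\log\frac{1-p}p\ge\frac14\log\frac1p .$$

The intervals $(t_{i-1},t_i)$ are disjoint, so $N\ge\sum_{i=1}^J\mathbb E_0N_i$. Inserting the two bounds on $\mathbb E_0N_i$ completes the proof. □

**Corollary 5.2.** *Suppose that $\omega(R_0)\ge4b$. For every safe method with exact trials and every $n$ with $\omega(R_0/n)\le b$, there is an admissible $f$ such that*

$$\min_{1\le k\le n}G(x_k)\ge\frac1{272}\,R_0\,\omega(R_0/n).$$

**Proof.** Take $\epsilon=\frac1{16}R_0\,\omega\big(R_0/(17n)\big)$ and $\sigma=0$ in Theorem 5.1. The lower bound there is $17n/16>n$. So, for some admissible $f$, the first $n$ gaps all exceed $\epsilon$. Now use (2). □

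**Remark 5.3.** Under the hypotheses of Corollary 5.2, the upper and lower rates differ by a factor of at most $C(R/R_0)^2$, which does not depend on $n$ or $\omega$. The case $R=R_0$ occurs for every $\Omega\ne\mathbb R^P$ with interior points. Indeed, take $y_0\in\operatorname{int}\Omega$, and let $y_0-\rho\bar e$, with $\|\bar e\|=1$, be a nearest boundary point. A hyperplane supporting $\Omega$ there also supports $B(y_0,\rho)$, so $\psi(\bar e)=\rho$. For any $R$ with $\omega(R)\ge4\rho$, the point $x_0=R\bar e$ then satisfies (1), with $R_0=R$ and $b=\rho$.

For such data, the optimal safe rate is $R\,\omega(R/n)$ up to absolute constants, as soon as $\omega(R/n)\le\rho$. With noise, $\omega(t)=Lt^\alpha$ for a fixed $0<\alpha\le1$, and $\epsilon\le\rho R/16$, the optimal number of trials has order

$$\Big(\frac{LR^{1+\alpha}}\epsilon\Big)^{1/\alpha}\Big(1+\frac{\sigma^2R^2}{\epsilon^2}\log\frac1p\Big)$$

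when $p\le\min\{1/4,1/A\}$. For larger $p\le1/4$, our two bounds differ by at most a logarithmic factor. For Lipschitz functions, the orders are $\epsilon^{-1}$ without noise and, up to a logarithm, $\epsilon^{-3}$ with noise.

**Remark 5.4.** The functions $f_i$ are gradients of convex functions and depend on a single linear variable. So neither a potential nor a low dimension improves the worst-case safe rate. The values of $f_0$ lie in $\operatorname{int}\Omega$. Hence $0$ is the only solution of $IVI(\Omega,f_0)$, and this problem is well-posed by [7, Theorem 3.1].

Knowledge of a modulus cannot be dispensed with. The function $f_0$ does not depend on $s$, and $s$ may be taken arbitrarily small if no modulus is prescribed. Consider a deterministic method with exact trials whose trial points are feasible for all Lipschitz monotone $f$ with $f(x_0)=y_0$. By the proof of Theorem 5.1, when applied to $f_0$ it never reaches a point with gap at most $\epsilon$. It therefore produces no approximating sequence for this well-posed problem.
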